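# Learning Arbitrary Sparse Lindbladians under Constant SPAM Noise: Three Evolutions per Shot Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansatz-free protocols learn a sparse Lindbladian without assuming locality, but their corrections for state-preparation and measurement (SPAM) noise grow exponentially with the Pauli weight. Here, we determine when this overhead can be removed without entangling gates. At any constant calibrated SPAM noise per qubit, every coefficient of an $n$-qubit Lindbladian of sparsity $M_0$ and strength $\Gamma$ can be learned to precision $\varepsilon$ in polynomial time from $\widetilde O(M_0^{C}\Gamma^6/\varepsilon^6)$ shots, where $C$ depends only on the noise rate. Each shot contains at most three evolutions, separated by single-qubit Clifford gates and noisy readouts of $O(\log M_0)$ qubits. Conversely, exponentially many shots are needed with two evolutions per shot, or with any number of evolutions and no mid-circuit readout. The exponent six is optimal for every fixed number of evolutions. The lower bounds hold at constant sparsity, even with entangled probes and quantum memory.

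---

The generator of a noisy device is the starting point for calibration and error mitigation [1,2]. Since unexpected interactions are often the ones that matter, recent work has sought to learn this generator without a prescribed ansatz [3–7]. Zhou and Gong showed that product Pauli preparations, one uninterrupted evolution, and product Pauli measurements suffice for any sparse Lindbladian [3]. With global Clifford probes, Chen and Yu removed the sparsity assumption and reached the optimal $\widetilde O(\Gamma^2/\varepsilon^2)$ shots [7].

These guarantees weaken sharply when every qubit is prepared and read out imperfectly. If each qubit retains a fraction $r<1$ of its signal, a response of weight $w$ shrinks by $r^{\Theta(w)}$. The SPAM guarantee of Ref. [3] assumes that support identification survives the noise and then divides out these factors. Its probes are uniformly random Pauli strings, so the overhead $\zeta_2^{-2}$ in its Corollary 1 is $r^{-\Theta(n)}$. Other protocols tolerate SPAM errors of constant total size [6,8], but a constant error on every qubit has nearly maximal total size.

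Two further lines of work address parts of this problem. With trusted single-qubit gates, one can classify what is identifiable under unknown SPAM, for Pauli noise [9], local Lindbladians [10], and general dynamics [11]. In particular, Xu, Liu, and Chen measure products of transfer-matrix entries around cycles of Pauli supports [11]. SPAM then enters only through an amplitude, but that amplitude is exponentially small at high weight. Separately, Pauli error rates can be learned by population recovery [12]. O'Donnell and Sharma made this approach tolerate constant SPAM noise at cost $\exp(\widetilde O(n^{1/3}))$ without sparsity [13], and the sparse classical problem has polynomial complexity [14]. Error rates, however, do not determine Hamiltonian signs or dissipative coherences.

In this work, we give a polynomial-time protocol for the entire generator at any constant SPAM noise. To our knowledge, it is the first that needs neither locality nor entangling gates. We also prove that its number of evolutions, its use of mid-circuit readout, and its precision exponent are all necessary. In particular, no control-free protocol can avoid the exponential overhead of Ref. [3].

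*Notations.—* We label Hermitian Pauli strings $E_a$ by $a\in\mathcal V=\mathbb F_2^{2n}$, with $E_aE_b=\omega(a,b)E_{a+b}=(-1)^{[a,b]}E_bE_a$. The unknown generator is

$$
\mathcal L(\rho)=-i\sum_{s\ne0}h_s[E_s,\rho]+\sum_{u,v\ne0}A_{uv}\Big(E_u\rho E_v-\tfrac12\{E_vE_u,\rho\}\Big)=\sum_{a,b}R_{a,b}E_a\rho E_b,
$$

where $A\succeq0$. As in Ref. [3], its sparsity is $M=|\{s:h_s\ne0\}|+|\{u:A_{uu}>0\}|^2$. The learner knows $M_0\ge\max\{M,2\}$ and $\Gamma\ge\|\mathcal L\|_\diamond$. The terms with $a+b=s$ form the *fixed-sum block* $\mathcal L_s$.

Every single-qubit preparation is followed by the noise $\mathcal N(\rho)=r\rho+(1-r)\operatorname{Tr}(\rho)I/2$, and every readout is preceded by it. The constant $r\in(0,1)$ is known. A *$k$-segment shot* applies $e^{t_1\mathcal L},\ldots,e^{t_k\mathcal L}$ between preparation and readout. Between two segments, each qubit either receives a noiseless single-qubit gate or is read out and prepared again, with the same noise. The circuit is chosen before the shot and may depend on earlier shots. The case $k=1$ is the control-free model.

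The notation $\widetilde O$ hides constants depending on $r$ and powers of $\log(nM_0\Gamma/(\varepsilon\delta))$.

> **Algorithm 1: Three-segment Lindbladian reconstruction.**
>
> **Input:** $M_0,\Gamma,r,\varepsilon,\delta$. **Output:** $\widehat h,\widehat A$.
>
> *Stage 1: Dissipation structure.* Find a list $C$ containing the heavy rows of $A$ from one-segment shots.
>
> *Stage 2: Hamiltonian structure.* Start from the block labels $F=C+C$. At successively halved scales, add the heavy Pauli labels of $\sum_{s\notin F}\mathcal L_s^2$, using two-segment shots.
>
> *Stage 3: Coefficients.* For each $s\in F$:
> 1. Split $\mathcal L_s$ into sparse Walsh polynomials $g_\xi$, learn their squares, and select the largest as a reference $g$.
> 2. Determine $g$ up to one global sign from three-segment products.
> 3. Estimate $g_\xi(x)g(y)g(z)$, divide by the reference values, and fit the coefficients of every $g_\xi$.
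>
> Return $\widehat A_{uv}=\frac12(\widehat R_{u,v}+\overline{\widehat R_{v,u}})$ and $\widehat h_s=\operatorname{Im}\widehat R_{0,s}$, with unestimated entries of $R$ set to zero.

*The protocol and performance guarantee.—* Our two main results are as follows.

**Theorem 1 (Informal, see Theorem 5).** *For every constant $r\in(0,1)$, Algorithm 1 estimates all $h_s$ and $A_{uv}$ within $\varepsilon$, with probability at least $1-\delta$. It uses $\widetilde O(M_0^{C(r)}\Gamma^6/\varepsilon^6)$ shots of at most three segments and polynomial classical time.*

**Theorem 2 (Informal, see Theorem 6).** *Already for $M\le49$, learning requires $\Omega(r^{-(n-1)})$ shots if $k\le2$, or if mid-circuit readout is forbidden. For every fixed $k$, it requires $\Omega(\min\{\Gamma^6/\varepsilon^6,\,r^{-(n-1)}\})$ shots.*

The Hamiltonian $H=hZ^{\otimes n}$ shows why three segments are the threshold. The sign of $h$ appears only in terms containing an odd number of commutators. With one or two segments, such a term multiplies every qubit on one side by a traceless operator, and SPAM noise damps it by $r^n$. With three segments, we can rotate the qubits so that they experience $hZ^{\otimes n}$, $hX^{\otimes n}$, and $hY^{\otimes n}$ in turn. These three strings multiply to the identity up to a phase. For odd $n$, the three commutators send $X_1$ to $\pm8h^3X_1$, a signal that SPAM reduces by only $r^2$.

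The same cancellation turns three copies of any fixed-sum block into a sparse Pauli-diagonal map, which can be read by noisy population recovery. What we obtain are products of three unknown responses, subject to a parity constraint on all but logarithmically many qubits. Recovering the individual responses resembles bispectrum inversion, where a sixth-power sample cost also occurs [15].

The main difficulty is that a sparse response function can vanish almost everywhere, so all the accessible products might be negligible. We rule this out with a coupling argument: any three distributions on bit strings with logarithmic entropy deficit can be coupled to satisfy the parity constraint on all but logarithmically many bits. The coupling is efficient, and it lets us propagate signs from a single point to the whole function.

*Conclusions.—* With single-qubit control, constant SPAM noise makes ansatz-free learning exponentially hard for one or two evolutions per shot and polynomially easy for three. The result concerns scaling: the exponent $C(r)$ is large, and we have not optimized it. It also assumes calibrated SPAM, without which some coefficients are not identifiable [10,11], and accurate single-qubit gates, whose necessity is quantified in Section IV. Two questions remain open: the optimal power of $M_0$, and the optimal precision exponent when the number of segments is unbounded.

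---

# Supplementary Materials

## I. Learning Lindbladians from noisy experiments

### A. Basic notations

Set $K=\max\{M_0+2,K_0\}$, where $K_0$ is a sufficiently large absolute constant. We write $\operatorname{poly}(K)$ for a bound $K^C$ with $C$ depending only on $r$. The Hamming weight of a bit string $x$ is $|x|$.

The generator has at most $K$ nonzero blocks, each with at most $K$ nonzero entries. For $u,v,s\ne0$,

$$
R_{u,v}=A_{uv},\qquad R_{0,s}=\overline{R_{s,0}},\qquad h_s=\operatorname{Im}R_{0,s}.
$$

Since $R$ is the Bell-basis matrix of the normalized Choi operator of $\mathcal L$, all its entries have modulus at most $\Gamma$.

### B. Estimating responses from positive times

A *probe* is a random $k$-segment circuit with its evolution slots left blank, together with a complex score computed from the outcomes and classical randomness. It has *bound* $B$ if the score has modulus at most $B$. Its mean is multilinear in the maps $\Phi_1,\ldots,\Phi_k$ placed in the slots, and has modulus at most $B\prod_j\|\Phi_j\|_\diamond$. The *response* of the probe is this mean with $\mathcal L$ in every slot.

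**Lemma 1 (Positive-time shots estimate responses).** *For $k\le3$ and $0<\lambda\le\Gamma$, the response of a probe with bound $B$ can be estimated within $B\lambda^k$ from $\widetilde O((\Gamma/\lambda)^{2k})$ shots. Each segment lasts at most $1/(2\Gamma)$. Polynomially many scores for the same circuit can share the shots.*

*Proof.* Lemma 2 of Ref. [3] gives a kernel $k_d$ on $[0,1]$ such that $\int|k_d|=O(d^3)$ and $\int k_dp=p'(0)$ for all polynomials $p$ of degree at most $d$. Draw $u$ with density proportional to $|k_d|$. Set $t=u/(2\Gamma)$ and $\kappa=2\Gamma\|k_d\|_1\operatorname{sgn}k_d(u)$. The degree-$d$ Taylor remainder of $e^{t\mathcal L}$ has diamond norm at most $2^{-d}$, so

$$
|\kappa|=O(\Gamma d^3),\qquad \big\|\mathbb E[\kappa e^{t\mathcal L}]-\mathcal L\big\|_\diamond=O(\Gamma d^32^{-d}).
$$

Draw the times independently and multiply the score by the $k$ weights. A degree $d=O(\log(2\Gamma/\lambda))$ makes the bias at most $B\lambda^k/2$. Hoeffding's inequality and a union bound finish the proof. ∎

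We also use character projection [11,16]. Conjugating a slot by a uniformly random $E_v$ multiplies the term $E_a(\cdot)E_b$ by $(-1)^{[v,a+b]}$. Weighting the score by $(-1)^{[v,s]}$ therefore replaces $\mathcal L$ by $\mathcal L_s$. We call this *filtering to $s$*. It can also be applied to several consecutive slots together. Since $\mathcal N$ commutes with single-qubit gates, any gate next to a preparation or readout can be absorbed into it.

## II. Lindbladian structure learning

### A. Noisy same-Pauli measurements

For a function on bit strings, let $T_\mu f(b)$ be the mean of $f$ after each bit of $b$ is flipped independently with probability $(1-\mu)/2$. If $f$ is evaluated with extra randomness, $\|f\|_\infty$ denotes a bound on its random values.

**Lemma 2 (Same-Pauli data simulate independent bit flips).** *Let $\mu=r^2/3$. There is a noisy product preparation and readout with the following property. If the qubits undergo $E_e(\cdot)E_e$ in between, its output $y$ satisfies $\mathbb Ef(y)=T_\mu f(e)$ for every $f$.*

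*Proof.* On each qubit, choose $P\in\{X,Y,Z\}$ uniformly, prepare its $+1$ eigenstate, and measure $P$. The outcome $w$ has mean $r^2(-1)^{[e,P]}$. Put $\lambda_X=\lambda_Z=\mu$ and $\lambda_Y=\mu^2$. Output $y\in\mathbb F_2^2$ with probability $\frac14(1+3\lambda_Pr^{-2}w(-1)^{[y,P]})\ge0$. The resulting law is $\frac14(1+\sum_P\lambda_P(-1)^{[y+e,P]})$, which is that of two independent bit flips. ∎

The next lemma is an instance of the extremality of randomized response [17].

**Lemma 3 (Products of smoothed functions remain measurable).** *For $0<\mu\le1$, the product $(T_{\mu/2}f)(T_{\mu/2}f')$ equals $T_\mu f''$ for an explicit $f''$ with $\|f''\|_\infty\le\|f\|_\infty\|f'\|_\infty$.*

*Proof.* Write bits as signs. Given $y$ with mean $\mu b$, draw $(y_1,y_2)$ with probability $\frac14(1+\frac y2(y_1+y_2)+\frac{\mu^2}4y_1y_2)\ge0$. Averaging over $y$ gives $\frac14(1+\frac\mu2by_1)(1+\frac\mu2by_2)$. Do this on every bit and evaluate $f$ and $f'$ on the two independent copies. ∎

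### B. Interpolation on a known list

**Lemma 4 (Moitra and Saks [18], as stated in Theorem 1.2 of Ref. [14]).** *For $\beta,\zeta\in(0,1)$ and an integer $D$, one can efficiently compute $v_0,\ldots,v_D$ of modulus at most $V=(2/\zeta)^{O(\beta^{-1}\log(2/\beta))}$ such that*

$$
F(w)=\sum_j\binom wj\beta^j(1-\beta)^{w-j}v_j
$$

*satisfies $F(0)=1$ and $|F(w)|\le\zeta$ for $w=1,\ldots,D$.*

The following construction is that of De, Saks, and Tang [14], with the filter of Lovett and Zhang [19]. We include it because we need its linear form, which applies to signed coefficients.

**Lemma 5 (Bounded scores isolate every label in a list).** *Fix $0<\mu\le1$, and let $\Lambda$ be a set of at most $N$ bit strings. There are functions $f_a$ with $\|f_a\|_\infty\le(2N)^{C(\mu)}$ and $T_\mu f_a(b)=\mathbf 1\{a=b\}$ for all $a,b\in\Lambda$.*

*Proof.* Translate the target $a$ to zero and put $\nu=\mu/2$. Apply Lemma 4 with $\beta=\nu^2/8$, $\zeta=1/(8N)$, and $D=\lceil4\nu^{-2}\ln(8NV)\rceil$. Call $b\in\Lambda$ *near* if $|b|\le D$ and *far* otherwise.

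Let $\mathcal E$ be the set of strings with at most $|b|/2$ ones on $\operatorname{supp}b$ for every far $b$. Hoeffding's inequality gives $T_\nu\mathbf 1_{\mathcal E}(0)\ge1/2$, and $T_\nu\mathbf 1_{\mathcal E}(b)\le e^{-\nu^2|b|/2}$ for far $b$.

Expand $F(w)=\sum_jd_j\binom wj$. Here $d_j$ is $\beta^j$ times the $j$th finite difference of $v$ at zero, so $|d_j|\le V(2\beta)^j$. Let $\mathcal U$ consist of all subsets of supports of near strings, and define

$$
p(b)=\sum_{U\in\mathcal U}d_{|U|}\prod_{i\in U}b_i .
$$

Then $p(b)=F(|b|)$ for near $b$, and $|p(b)|\le V(1+2\beta)^{|b|}\le Ve^{\nu^2|b|/4}$ for all $b$. Replacing each $b_i$ by its unbiased estimate $(y_i-(1-\nu)/2)/\nu$ shows that $p=T_\nu\tilde p$ with $\|\tilde p\|_\infty\le NV(1+2\beta/\nu)^D$.

By Lemma 3, $\varphi_a=p\cdot T_\nu\mathbf 1_{\mathcal E}$ is the image under $T_\mu$ of a function with this same polynomial bound. It is at least $1/2$ at the target and has modulus at most $1/(8N)$ on the rest of $\Lambda$. The matrix $(\varphi_a(b))_{a,b\in\Lambda}$ is therefore diagonally dominant, and its inverse has absolute row sums at most $8/3$. Applying the inverse gives the $f_a$. ∎

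The family $\mathcal U$ has polynomial size, and the matrix entries can be estimated by classical sampling. Thus the $f_a$ can be computed in polynomial time up to any inverse-polynomial uniform error. We absorb this error into that of Lemma 1.

### C. Finding an unknown list

A search that discards light labels must cope with their effect on later estimates, and this effect could grow from one step to the next. We avoid such growth with a rank test, in the spirit of subspace methods for frequency estimation [20]. From now on, $\mu=r^2/3$.

**Lemma 6 (A rank test finds every heavy label).** *Let $u=v+\beta\mathbf 1_{\{0\}}+e$ be a real function on $\mathcal V$. Suppose that $v\ge0$ has at most $K$ nonzero values, $\beta$ is arbitrary, and $\|e\|_1\le\Delta$ for a known $\Delta>0$. Suppose also that $\sum_au(a)T_\mu f(a)$ can be estimated within $\Delta\|f\|_\infty$. Then $O(\log 2n)$ batches of polynomially many estimates yield a list of at most $2K+1$ labels. The list contains zero and every $a$ with $v(a)\ge B_1\Delta$, where $B_1=\operatorname{poly}(K)$.*

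*Proof.* Arrange the qubits as the leaves of a balanced binary tree. For the qubit set $I$ of a node, let $v_I$ be the marginal of $v$. We maintain a list containing zero and every label on which $v_I$ reaches a fixed threshold. At a leaf, keep all four letters.

At an internal node, let $\Lambda$ be the product of the children's lists. It contains every heavy label, because taking marginals can only increase values of $v$. Lemma 5 at noise level $\mu/2$ gives smoothed functions $\psi_a$ with $\psi_a(b)=\mathbf 1\{a=b\}$ on $\Lambda$, whose scores are bounded by some $B=\operatorname{poly}(K)$. For $a,b\in\Lambda\setminus\{0\}$, define

$$
G_{ab}=\sum_zv_I(z)\psi_a(z)\psi_b(z),
$$

where $z$ runs over all labels on $I$. The matrix $G$ is positive semidefinite, has rank at most $K$, and satisfies $G\succeq v_I(a)\,|a\rangle\langle a|$.

Since $\psi_a(0)=0$, the term $\beta\mathbf 1_{\{0\}}$ does not contribute to these sums. By Lemma 3, we can estimate each entry of $G$ within $2B^2\Delta$. We thus obtain a symmetric $\widehat G$ with $\|\widehat G-G\|\le\Delta':=2(2K+1)^2B^2\Delta$. Keep zero and the labels $a$ satisfying

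$$
\widehat G+\Delta'\mathbb 1\succeq4\Delta'|a\rangle\langle a| .
$$

Every label with $v_I(a)\ge4\Delta'$ is kept.

If a nonzero $a$ is kept, then $G+2\Delta'\mathbb 1\succeq4\Delta'|a\rangle\langle a|$. Test this inequality on the projection $\phi$ of $|a\rangle$ onto $\ker G$. We get $2\|\phi\|^2\ge4\|\phi\|^4$, so $\|\phi\|^2\le1/2$. The projector onto the range of $G$ therefore has diagonal entry at least $1/2$ at $a$. Its trace is at most $K$, so at most $2K$ nonzero labels are kept.

Each level of the tree uses one batch, and we take $B_1=4\Delta'/\Delta$. ∎

### D. Locating the dissipative rows and the Hamiltonian labels

**Theorem 3 (Two segments locate all large entries).** *Let $0<\eta\le\Gamma$. Using $\widetilde O(\operatorname{poly}(K)(\Gamma/\eta)^4)$ shots, one can find, with probability at least $1-\delta$, sets $C\ni0$ and $F$ such that*

$$
|R_{a,a+s}|\le\eta\quad\text{unless}\quad s\in F\ \text{and}\ a\in C\cup\{s\}.
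$$

*Their sizes satisfy $|C|\le2K+1$ and $|F|=O(K^2+K\log(\Gamma/\eta))$.*

*Proof.* Set $\eta_1=\eta/(10K^3B_1)$. Filter one segment to zero and use Lemma 2. The responses are those required by Lemma 6 for $u(a)=R_{a,a}$. With $\Delta=\eta_1^2/(B_1\Gamma)$, we obtain a list $C$ containing every row with $A_{aa}\ge\eta_1^2/\Gamma$. Since $|A_{ab}|^2\le A_{aa}A_{bb}$, every entry of $A$ outside $C\times C$ has modulus at most $\eta_1$.

Initialize $F=C+C$ and $m=\Gamma$. We maintain the invariant that $|R_{s,0}|\le m$ for all $s\notin F$. For such $s$, the entries of $\mathcal L_s$ other than $R_{s,0}$ and $R_{0,s}$ have modulus at most $\eta_1$. Hence, while $m>\eta$,

$$
\mathcal L_s^2(\rho)=2|R_{s,0}|^2E_s\rho E_s+2\operatorname{Re}(R_{s,0}^2)\,\rho+\mathcal R_s(\rho).
$$

The remainder $\mathcal R_s$ is Pauli diagonal, with total coefficient modulus at most $4K\eta_1m+K^2\eta_1^2\le5K^2\eta_1m$. The Pauli coefficients of

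$$
\sum_{s\notin F}\mathcal L_s^2=(\mathcal L^2)_0-\sum_{s\in F}\mathcal L_s^2
$$

thus satisfy the hypothesis of Lemma 6, with $v(s)=2|R_{s,0}|^2\mathbf 1\{s\notin F\}$ and $\Delta=5K^3\eta_1m$.

Each map on the right is obtained by filtering two segments. We estimate each of their responses within $\Delta\|f\|_\infty/(|F|+1)$. Since $B_1\Delta=\eta m/2\le m^2/2$, the resulting list contains every $s\notin F$ with $|R_{s,0}|>m/2$. Add the list to $F$ and halve $m$. This preserves the invariant.

When $m\le\eta$, all entries in blocks outside $F$ are at most $\eta$ in modulus. Within any block, an entry with $a\notin C\cup\{s\}$ is an entry of $A$ outside $C\times C$, so it is also small. Lemma 1, with fresh shots for each batch, gives the stated cost. ∎

## III. Lindbladian coefficient learning

Fix $s\in F$ and assume that Theorem 3 succeeded with some $\eta\le\varepsilon$. Put

$$
\Lambda=C\cup\{s\},\qquad \ell=2K+2\ge|\Lambda|,\qquad \bar m=\max\{\varepsilon,\max_a|R_{a,a+s}|\}.
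$$

Pauli algebra gives $E_aE_qE_{a+s}=\gamma_a(q)E_{q+s}$, where $\gamma_a(q)=\omega(a,a+s)\,\omega(q,s)(-1)^{[a,q]}$. It therefore suffices to learn the coefficients of

$$
\widehat c(q)=\sum_{a\in\Lambda}c_a(-1)^{[a,q]},\qquad c_a=\omega(a,a+s)R_{a,a+s}.
$$

### A. Closed loops survive SPAM noise

Take labels $q_1,\ldots,q_k$, with indices modulo $k$. Call site $i$ *closed* if, for every $j$, the letter $(q_j+s)_i$ is the identity exactly when $(q_{j+1})_i$ is. Otherwise call it *open*. This is a sitewise version of the cycle condition of Refs. [9,11].

**Lemma 7 (Only open sites incur an exponential cost).** *Let $k\in\{2,3\}$, and suppose that there are $d$ open sites. There is a probe with bound $\operatorname{poly}(K)r^{-6d}$ whose response is within $\operatorname{poly}(K)\,\eta\,\bar m^{k-1}$ of $\prod_j\widehat c(q_j)$. Only the open sites are read out mid-circuit.*

*Proof.* Filter every slot to $s$. The response is then a sum over tuples $(a_1,\ldots,a_k)$, with the map $E_{a_j}(\cdot)E_{a_j+s}$ in slot $j$. Each of these maps is a tensor product, so we treat the sites separately and suppress the site index.

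*Open sites.* In segment $j$, prepare a uniformly random eigenstate of $E_{q_j}$ and measure $E_{q_j+s}$. For an identity letter, use the $Z$ basis and record the sign $+1$. Multiply all the signs, and divide by $r$ once for each nonidentity letter. This factor is bounded by $r^{-6}$ and contributes the single-site phase $\prod_j\gamma_{a_j}(q_j)$.

*Closed sites.* We choose letters $p_1,\ldots,p_k$ and Clifford gates $W_j$ such that

$$
W_jE_{p_j}W_j^\dagger=E_{q_j},\qquad W_jE_{p_{j+1}}W_j^\dagger=E_{q_j+s}.
$$

If $s$ is the identity at this site, the $q_j$ are all identities or all nonidentities. Take every $p_j=I$ or every $p_j=X$, respectively.

Otherwise, closedness forbids two consecutive identities among the $q_j$. Since $k\le3$, there is at most one. Put $p_j=I$ at that position, and give the other positions distinct nonidentity letters. Now $(p_j,p_{j+1})$ and $(q_j,q_j+s)$ are ordered pairs of distinct letters with any identity in the same place. Hence $W_j$ exists.

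Apply $W_j$ before segment $j$ and $W_j^\dagger$ after it. The composite map on this site has the form $\lambda E_e(\cdot)E_{e'}$ and sends $E_{p_1}$ to $\prod_j\gamma_{a_j}(q_j)E_{p_1}$. It follows that $e=e'$ and

$$
\lambda=(-1)^{[e,p_1]}\prod_j\gamma_{a_j}(q_j).
$$

*The score.* On the closed sites, use the preparation and readout of Lemma 2 at the two ends of the shot, with a score $f$. Collect the letters $e$ and $p_1$ into strings on those sites. The string $e$ is a known function of the tuple, and the response is

$$
\sum_{a_1,\ldots,a_k}\Big(\prod_jR_{a_j,a_j+s}\,\gamma_{a_j}(q_j)\Big)(-1)^{[e,p_1]}\,T_\mu f(e).
$$

Tuples in $\Lambda^k$ produce at most $\ell^3$ strings $e$. By Lemma 5, we can choose $f$ with $\|f\|_\infty=\operatorname{poly}(K)$ and $T_\mu f(e)=(-1)^{[e,p_1]}$ on all of them. After dividing by the known phase $\prod_j\omega(q_j,s)$, these tuples contribute exactly $\prod_j\widehat c(q_j)$. At most $K^3$ other tuples have nonzero coefficients, and each contributes at most $\eta\bar m^{k-1}\|f\|_\infty$. ∎

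### B. Reduction to Walsh polynomials

Rename the axes on each site so that every letter of $s$ is $I$ or $Z$. This preserves both the symplectic form and closedness. Write $a=(\xi|\alpha)$, and call the $X$-part $\xi$ the *class* of $a$. For each class occurring in $\Lambda$, define

$$
g_\xi(x)=\sum_{\alpha:\,(\xi|\alpha)\in\Lambda}c_{(\xi|\alpha)}(-1)^{\alpha\cdot x},
\qquad\text{so that}\qquad
\widehat c(x|t)=\sum_\xi(-1)^{\xi\cdot t}g_\xi(x).
$$

Set $D'=\lceil2000\ln\ell\rceil$ and $D=2D'+1$. Call $x\in\mathbb F_2^n$ *good* if its support meets that of every difference of two classes having weight greater than $D$. A uniform $x$ fails to be good with probability at most $\ell^22^{-D}$. The *defect* of a triple is $|x+y+z+1^n|$.

**Lemma 8 (Squares and low-defect triple products are measurable).** *There is $B=\operatorname{poly}(K)$, independent of $\eta$, such that $\widetilde O((\Gamma/\eta)^6)$ shots estimate*

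1. *$g_\xi(x)^2$ within $B\eta\bar m$, for good $x$;*
2. *$g_\xi(x)g_{\xi'}(y)g_{\xi'}(z)$ within $B\eta\bar m^2$, for good $x,y,z$ of defect at most $D$.*

*At most $4D$ qubits are read out mid-circuit.*

*Proof.* Denote the arguments by $x_1,\ldots,x_k$. We first choose strings $t_j$ so that the labels $q_j=(x_j|t_j)$ are closed at every site outside the defect. Wherever $x_j$ is one, both $q_j$ and $q_j+s$ are nonidentity, regardless of $t_j$.

At a site where $s=I$, set every $t_j=1$. At a site where $s=Z$ and there is no defect, either all the $x_j$ are one or exactly two are zero. In the latter case, the zeros occupy cyclically consecutive positions $j,j+1$. Choosing $q_j=Z$ and $q_{j+1}=I$ closes the site.

Next we isolate a class $\xi$ at a good point $x$. For any string $\xi''$, put $d=\xi+\xi''$. Let $\mathcal U$ consist of all subsets of supports of those differences $d$ that come from classes and have weight at most $D$. Define

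$$
\pi(\xi'')=\mathbf 1\{d\text{ vanishes on }\operatorname{supp}x\}\sum_{U\in\mathcal U}(-1)^{|U|}\prod_{i\in U}d_i .
$$

On the classes, $\pi(\xi'')=\mathbf 1\{\xi''=\xi\}$. Indeed, the sum vanishes when $0<|d|\le D$, and the indicator vanishes when $|d|>D$.

The function $\pi$ is a signed sum of at most $\ell2^D$ subcube indicators, each of which is an average of signed characters. Hence $\pi(\xi'')=\sum_\tau\pi_\tau(-1)^{\tau\cdot\xi''}$ with $\sum_\tau|\pi_\tau|\le\ell2^D$. Every $\tau$ that occurs has at most $D$ ones outside $\operatorname{supp}x$. For any $t$,

$$
g_\xi(x)=(-1)^{\xi\cdot t}\sum_\tau\pi_\tau\,\widehat c(x|t+\tau).
$$

In each shot, and independently for each factor, sample one of these indicators and one of its characters. Then run Lemma 7 with the corresponding weight. Each $\tau$ opens at most $D$ further sites, so at most $4D$ sites are open. The resulting probe has bound $(\ell2^D)^3r^{-24D}\operatorname{poly}(K)=\operatorname{poly}(K)$ and bias $\operatorname{poly}(K)\eta\bar m^{k-1}$. Apply Lemma 1 with $\lambda=\eta\le\bar m$. ∎

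### C. Coupling three distributions

The next lemma supplies triples of small defect. Its one-bit step is a special case of Lemma 5.3 of Ref. [21], and we iterate it in the manner of Marton's coupling [22].

**Lemma 9 (Three dense distributions can be coupled with small defect).** *Let three distributions on $\mathbb F_2^m$ have density at most $\ell$ relative to the uniform distribution. They admit a coupling $(x,y,z)$ such that, for all $d$,*

$$
\Pr\big[\,|x+y+z+1^m|>d\,\big]\le3\sqrt\ell\,e^{-d/216}.
$$

*It can be sampled efficiently from their conditional one-bit marginals.*

*Proof.* Generate the coordinates in order, writing bits as signs. Let $\beta_1,\beta_2,\beta_3$ be the conditional means of the next three signs, each given the past of its own string. If all $|\beta_j|\le1/3$, draw a triple with $\sigma_1\sigma_2\sigma_3=-1$ with probability

$$
\tfrac14(1+\beta_1\sigma_1+\beta_2\sigma_2+\beta_3\sigma_3).
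$$

Under the uniform law on these four triples, the signs are unbiased and pairwise independent. The displayed law therefore has the required means. If some $|\beta_j|>1/3$, draw the signs independently with those means. Each string then has its prescribed law, and a defect can occur only at a coordinate with a large bias.

Consider one string, with successive signs $\sigma^{(i)}$ and conditional means $\beta^{(i)}$. Its density is $\prod_i(1+\beta^{(i)}\sigma^{(i)})\le\ell$. At each step,

$$
\mathbb E\big[(1+\beta\sigma)^{-1/2}\,\big|\,\text{past}\big]=\tfrac12\big(\sqrt{1+\beta}+\sqrt{1-\beta}\big)\le e^{-\beta^2/8}.
$$

Iterating gives $\mathbb E\exp\big(\sum_i(\beta^{(i)})^2/8\big)\le\sqrt\ell$. The number $N$ of coordinates with $|\beta^{(i)}|>1/3$ thus satisfies $\Pr[N>d/3]\le\sqrt\ell\,e^{-d/216}$. A union bound over the three strings finishes the proof. ∎

### D. Fixed-sum reconstruction

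**Lemma 10 (Random points determine a sparse Walsh polynomial).** *Let a function on a subcube be a combination of at most $\ell^2$ known characters, with characters that agree up to sign merged. Suppose that its values at $\ell^5$ independent uniform points are known within $\zeta$. Except with probability $2\ell^4e^{-\ell/8}$, least squares recovers its coefficient vector within $2\zeta$ in Euclidean norm, and hence the function within $2\ell\zeta$ everywhere on the subcube.*

*Proof.* By Hoeffding's inequality, all off-diagonal entries of the empirical Gram matrix have modulus at most $1/(2\ell^2)$, except with the stated probability. Its least eigenvalue is then at least $1/2$. ∎

**Theorem 4 (Three segments reconstruct a block).** *If $\eta=\varepsilon/(B\ell^{40})$, then $O(\ell^6)$ calls to Lemma 8 estimate every $c_a$, $a\in\Lambda$, within $\varepsilon$, with probability at least $0.9$.*

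*Proof.* For the analysis, choose units in which $\bar m=1$. The procedure itself does not use $\bar m$. Every call to Lemma 8 has error at most $\nu:=B\eta/\bar m\le\ell^{-40}$. If a call would violate the hypotheses of that lemma, the procedure stops and returns zero.

*Step 1: Selecting a reference.* For each class, query $g_\xi^2$ at $\ell^5$ uniform points. Both $g_\xi^2$ and $|g_\xi|^2$ are combinations of at most $\ell^2$ known characters. Lemma 10 gives approximations $\tilde h_\xi$ and $\tilde p_\xi$ to them, with uniform error $2\ell\nu$.

Let $Q$ be the largest mean of any $\tilde p_\xi$. Write $g,\tilde h,\tilde p$ for the functions of a class attaining it. If $Q\le\varepsilon^2/2$, return zero.

To justify this, note that the mean of $|g_\xi|^2$ is the squared norm of its coefficients. If $\bar m>\varepsilon$, the largest entry of the block is indexed by $\Lambda$, so $Q\ge1-2\ell\nu>\varepsilon^2/2$. We therefore stop only when $\bar m=\varepsilon$, and zero is then a valid answer. If we continue, $Q>1/2$ in either case.

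Set $\vartheta=\ell^{-20}Q$ and $w=\tilde p+2\vartheta$. Then

$$
|g|^2+\vartheta\le w\le|g|^2+3\vartheta .
$$

Let $\mathsf P$ be the distribution proportional to $w$. Its marginals are computable because $w$ is an explicit sparse polynomial. It has two further properties.

- On every subcube, $\max|g|^2\le\ell\operatorname{mean}|g|^2$ by Cauchy–Schwarz. Hence $\mathsf P$, conditioned on any subcube, has density at most $\ell$ there.
- A sample $y\sim\mathsf P$ satisfies $|g(y)|\ge\sqrt\vartheta\ge\ell^{-11}$, except with probability $4\vartheta/Q=4\ell^{-20}$.

*Step 2: Drawing the query points.* Choose $J$ coordinates, with $1\le J\le\ell$, on which the candidate frequencies $\alpha$ of $g$ are pairwise distinct. A greedy choice suffices. Let $V_i$ be the span of the first $i$ of these coordinate vectors, with $V_0=\{0\}$. Using Lemma 9, draw the following triples.

(a) One base triple $(x_1,x_2,x_3)$, with all three marginals equal to $\mathsf P$.

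(b) For each $1\le i\le J$ and each cyclic order $(j,j',j'')$ of $(1,2,3)$, draw $\ell^5$ triples $(x,y,z)$. Here $x$ is uniform on $x_j+V_i$. The points $y$ and $z$ follow $\mathsf P$ conditioned on $x_{j'}+V_{i-1}$ and $x_{j''}+V_{i-1}$. The coupling is applied to the $i-1$ common free coordinates.

(c) For each class, draw $\ell^5$ triples $(x,y,z)$ with $x$ uniform on the whole cube and $y,z\sim\mathsf P$.

Call the base points and all the points $y,z$ *reference points*. Resampling within a subcube preserves $\mathsf P$, so every reference point has marginal law $\mathsf P$. Every sampled point has marginal density at most $\ell$ on the whole cube.

There are $O(\ell^6)$ points. By a union bound, with probability at least $0.9$ for large $K_0$, all of the following hold:

- every point is good;
- every reference point has $|g|\ge\ell^{-11}$;
- every application of Lemma 9 produces at most $D'$ defects;
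- all estimates and fits succeed.

We condition on this event. A triple in (b) inherits at most $D'$ defects from the base triple and acquires at most $D'+1$ more. Thus every triple is admissible in Lemma 8.

*Step 3: Propagating the signs.* At a reference point $y$, let $\varrho$ be the square root of $\tilde h(y)$ closer to $g(y)$. Then $|\varrho+g(y)|\ge|g(y)|$, so

$$
|\varrho-g(y)|\le\frac{|\tilde h(y)-g(y)^2|}{|g(y)|}\le2\ell^{12}\nu .
$$

The two roots therefore approximate $\pm g(y)$ with relative error $2\ell^{23}\nu$. Suppose that we select roots approximating $\sigma g(y)$ and $\sigma'g(z)$, where $\sigma,\sigma'\in\{\pm1\}$. Dividing the measured triple product by them, and using $|g_\xi|\le\ell$, gives

$$
\sigma\sigma'g_\xi(x)+O(\ell^{24}\nu).\tag{S1}
$$

Choose arbitrary roots at $x_1$ and $x_2$. They define unknown signs $\sigma_1$ and $\sigma_2$. Put $\sigma_3=\sigma_1\sigma_2$. We show by induction on $i$ that we can compute functions $G_{j,i}$ with

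$$
|G_{j,i}-\sigma_jg|\le\ell^{-12}\quad\text{on }x_j+V_i,\qquad j=1,2,3.
$$

For $i=0$, use the two chosen roots, and apply Eq. (S1) to the base triple to obtain the third value.

For the inductive step, take a triple in (b). Select the roots at $y$ and $z$ closest to $G_{j',i-1}(y)$ and $G_{j'',i-1}(z)$. Since $|g|\ge\ell^{-11}$ at these points, the selected roots carry the signs $\sigma_{j'}$ and $\sigma_{j''}$, whose product is $\sigma_j$. Equation (S1) then gives $\sigma_jg(x)$ within $O(\ell^{24}\nu)$ at $\ell^5$ uniform points of $x_j+V_i$. Lemma 10 yields $G_{j,i}$ with error $O(\ell^{25}\nu)\le\ell^{-12}$. Errors do not accumulate, because the preceding stage is used only to choose between two roots.

At $i=J$, no characters are merged. The fit therefore gives all the coefficients of $\sigma_1g$, and $G_{1,J}$ approximates $\sigma_1g$ within $\ell^{-12}$ on the whole cube.

*Step 4: Recovering all classes.* For the triples in (c), select both roots using $G_{1,J}$. The unknown sign cancels because $\sigma_1^2=1$. Equation (S1) and Lemma 10 now give the coefficients of every $g_\xi$. In the original units, their error is $O(\ell^{24}\nu)\bar m=O(\ell^{24}B\eta)\le\varepsilon$. ∎

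## IV. The complete reconstruction protocol and guarantee

### A. The main guarantee

**Theorem 5 (The overall performance guarantee).** *Fix $r\in(0,1)$. Let $\mathcal L$ have sparsity at most $M_0$ and $\|\mathcal L\|_\diamond\le\Gamma$, and let $0<\varepsilon\le\Gamma$. With probability at least $1-\delta$, Algorithm 1 returns estimates satisfying*

$$
\max_{s\ne0}|\widehat h_s-h_s|\le\varepsilon,\qquad\max_{u,v\ne0}|\widehat A_{uv}-A_{uv}|\le\varepsilon .
$$

*Its shot count and total evolution time are*

$$
N=\widetilde O\big(M_0^{C(r)}\,\Gamma^6/\varepsilon^6\big),\qquad T=\widetilde O\big(M_0^{C(r)}\,\Gamma^5/\varepsilon^6\big).
$$

*Each shot has at most three segments and uses only noisy product Pauli preparations and readouts and single-qubit Clifford gates. At most $O(\log M_0)$ qubits are read out mid-circuit. The classical running time is polynomial in $n$, $M_0$, $\Gamma/\varepsilon$, and $\log(1/\delta)$.*

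*Proof.* Apply Theorem 3 with $\eta=\varepsilon/(2B\ell^{40})$ and failure probability $\delta/2$. For each $s\in F$, repeat Theorem 4 at accuracy $\varepsilon/2$ a total of $O(\log(\ell|F|/\delta))$ times, and take medians of the real and imaginary parts. With probability at least $1-\delta/2$, all listed entries of $R$ are then accurate within $\varepsilon$. All other entries have modulus at most $\eta$. Taking imaginary parts and symmetrizing do not increase the error.

Lemma 8 dominates the shot count, and each shot lasts at most $3/(2\Gamma)$. The classical work consists of the interpolation in Lemma 5, sampling from explicit sparse polynomials, and linear algebra in dimension $\operatorname{poly}(K)$. ∎

### B. Nonuniform SPAM and noisy gates

The theorem also covers the calibrated product Pauli-diagonal SPAM model of Ref. [3], provided that every single-qubit reliability factor is at least $r$. Random classical flips of the prepared and recorded signs reduce each factor to exactly $r$.

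Suppose next that each mid-circuit layer depolarizes every qubit with a known retention $r_g\ge1/2$. The inverse of this noise is a signed mixture of Pauli gates of total weight $(3/r_g-1)/2$ per qubit. Probabilistic error cancellation [1] therefore preserves Theorem 5 with an overhead $e^{O(n(1-r_g))}$.

Such a dependence is unavoidable. If $r_g\ge r^2$, split the noise in each layer into two equal halves. Every segment can then be simulated by a one-segment shot at retention $\sqrt{r_g}$, and Theorem 6(a) below gives $\Gamma T=\Omega(r_g^{-(n-1)/2})$. Thus the exponential cost is governed by the single-qubit gate error and no longer by the SPAM error.

## V. Lower bounds

We now give the learner more power. The ideal preparations and measurements may be replaced by a noiseless quantum processor with unlimited ancillas and memory across shots. Each qubit still passes through $\mathcal N$ whenever it enters or leaves the device, and the circuit of each shot is chosen classically.

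### A. A parity-recording generator

Let $P=Z^{\otimes(n-1)}$ act on qubits $2,\ldots,n$, and let $\Pi_\pm=(I\pm P)/2$. For $|\theta|\le1$, define

$$
\mathcal M_\theta(\rho)=\sum_{b=\pm1}\frac{I+\theta bZ}{2}\otimes\Pi_b\operatorname{Tr}_1(\rho)\,\Pi_b,\qquad
\mathcal L^\theta=\frac\Gamma4(\mathcal M_\theta-\operatorname{Id}).
$$

This channel measures the parity and writes a biased record on qubit 1. We have $\mathcal M_\theta=\mathcal M_0+\theta\mathcal B$, where, with $\rho'=\operatorname{Tr}_1\rho$,

$$
\mathcal M_0(\rho)=\frac I2\otimes\frac{\rho'+P\rho'P}{2},\qquad
\mathcal B(\rho)=\frac Z2\otimes\frac{P\rho'+\rho'P}{2}.
$$

Expand the trace on qubit 1 as a Pauli twirl. This shows that $\mathcal L^\theta$ has no Hamiltonian part and seven dissipative rows, so $M=49$. It also gives

$$
A_{Y\otimes P,\;X\otimes I}=i\theta\Gamma/32 .\tag{S2}
$$

Clearly $\|\mathcal L^\theta\|_\diamond\le\Gamma$.

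Since $\mathcal M_\theta^2=\mathcal M_\theta$, a segment of duration $t$ applies $\mathcal M_\theta$ with probability $1-e^{-\Gamma t/4}$ and otherwise does nothing. Call the first event a *jump*. We reveal all jumps to the learner, which can only help it.

Fix the circuit and the jump pattern of a shot, and give slot $j$ its own parameter $\theta_j$. The shot acts on the processor as

$$
\mathcal S(\theta_1,\ldots,\theta_k)=\sum_{U\subseteq[k]}\mathcal S_U\prod_{j\in U}\theta_j ,
$$

and this is a channel for all parameters in $[-1,1]$.

**Lemma 11 (SPAM noise suppresses every linear term).** *For every $j$, $\|\mathcal S_{\{j\}}\|_\diamond\le r^{n-1}$.*

*Proof.* The coefficient vanishes if slot $j$ has no jump. Otherwise, it has $\mathcal B$ in that slot and $\mathcal M_0$ or the identity in the others. Expand the two-term averages in these maps. In each resulting term, the qubits evolve independently inside the device.

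Follow a qubit $i\ge2$ from its last entry before slot $j$ to its first exit afterwards. It undergoes $\mathcal N$, some unitary conjugations, exactly one one-sided multiplication by $Z$, further conjugations, and $\mathcal N$ again. Move both noise maps next to the multiplication. Checking on $I,X,Y,Z$ gives

$$
\mathcal N\big(Z\,\mathcal N(\rho)\big)=r\,Z\,\mathcal Z(\rho),\qquad \mathcal Z(\rho)=\tfrac{1+r}2\rho+\tfrac{1-r}2Z\rho Z,
$$

and similarly for right multiplication. Each of the $n-1$ qubits thus contributes a factor $r$. All the remaining maps have diamond norm at most one. ∎

### B. The three obstructions

**Theorem 6 (Three segments, mid-circuit readout, and the sixth power are necessary).** *Let $n\ge2$ and $0<\varepsilon\le\Gamma/64$. Suppose that a protocol with at most $k$ segments per shot learns every generator with $M\le49$ and $\|\mathcal L\|_\diamond\le\Gamma$ within $\varepsilon$, with probability at least $2/3$. If it uses at most $N$ shots and total evolution time at most $T$, then $\min\{N,\Gamma T\}$ is*

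*(a) $\Omega(r^{-(n-1)})$ if $k\le2$;*

*(b) $\Omega(r^{-(n-1)})$ for every $k$, if no qubit is read out mid-circuit;*

*(c) $\Omega\big(\min\{(\Gamma/(k\varepsilon))^6,\ r^{-(n-1)}\}\big)$ in all cases.*

*Proof.* Put $\theta=64\varepsilon/\Gamma$. By Eq. (S2), the protocol distinguishes $\mathcal L^\theta$ from $\mathcal L^{-\theta}$. Shots without a jump act identically under both hypotheses.

The expected number of jumps is at most $\Gamma T/4$. Stopping when the number of shots with jumps would exceed $5\Gamma T$ therefore loses at most $0.05$ in success probability. So the hypotheses can be distinguished with constant advantage from at most $N'=\min\{N,5\Gamma T\}$ shots with jumps.

(a) For $k\le2$, all terms odd in $\theta$ are linear. By Lemma 11, the two shot channels differ by at most $4r^{n-1}$ in diamond norm. Replacing the shots one at a time gives $N'=\Omega(r^{-(n-1)})$.

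(b) The output of $\mathcal B$ has zero partial trace over qubit 1, and single-qubit gates preserve this property. Any later jump therefore annihilates it. Without mid-circuit readout, $\mathcal S$ thus depends only on the parameter of the last jump. It is affine in that parameter, and the argument for (a) applies.

(c) If $k\theta>1/4$, the claim follows from $N'\ge1$. Otherwise, define two distributions on $\{\pm1\}^k$ by

$$
\pi_\pm(\sigma)=2^{-k}\Big(1+\sum_{|U|\ge2}(\pm\theta)^{|U|}\prod_{j\in U}\sigma_j\Big).
$$

The sum has modulus at most $e^{k\theta}-1-k\theta<1/2$, so $\pi_\pm\ge2^{-k-1}$. The mixture $\mathbb E_{\sigma\sim\pi_\pm}\mathcal S(\sigma)$ equals $\mathcal S(\pm\theta,\ldots,\pm\theta)$ with its linear terms removed. By Lemma 11, one classical sample from $\pi_\pm$ therefore simulates any shot within $r^{n-1}$ in diamond norm.

The two distributions differ only in odd degrees of at least three. Hence

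$$
2^k|\pi_+-\pi_-|\le2(\sinh k\theta-k\theta)\le(k\theta)^3,\qquad
D_{\rm KL}(\pi_+\|\pi_-)\le\chi^2(\pi_+\|\pi_-)\le2(k\theta)^6 .
$$

By Pinsker's inequality, the distinguishing advantage is at most $\sqrt{N'}(k\theta)^3+N'r^{n-1}$. This must be bounded below by a constant, which proves (c). ∎

Part (a) also holds for the single-term Hamiltonians $\pm hZ^{\otimes n}$ with $h=2\varepsilon$. Their evolution is

$$
\rho\mapsto\cos^2(ht)\,\rho+\sin^2(ht)\,Z^{\otimes n}\rho Z^{\otimes n}\mp i\cos(ht)\sin(ht)\,[Z^{\otimes n},\rho].
$$

With at most two segments, every sign-dependent term contains exactly one commutator. The proof of Lemma 11 then bounds the difference between the two shot channels by $O(r^n)$, so $\Omega(r^{-n})$ shots are required.
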